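\documentclass{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb R}
\def\cD{\mathcal D}
\def\cV{\mathcal V}
\def\cX{\mathcal X}

\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\proof}{\noindent {\bf Proof}.~~}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\title{The Vertices of a Satisfiability Polyhedron and a Short Proof of the Hardness of Generating Vertices of $0/1$-Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a CNF formula $\phi$ with $m$ clauses, each having only positive or only negative literals, we write down a polyhedron $Q(\phi)$ whose vertices are $m$ unit vectors together with one $0/1$-vector for each satisfying assignment. This gives a short proof of the theorem of Boros, Elbassioni, Gurvich and Tiwary \cite{BEGT08} that it is NP-hard to decide whether a list of vertices of a possibly unbounded $0/1$-polyhedron is complete. The proof uses no graphs or flows. Independently, we give a shorter proof of their description of the vertices and extreme directions of the negative cycles polyhedron.

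{\bf Keywords:} $0/1$-polyhedron, vertex enumeration, satisfiability, threshold rounding, extreme direction, negative cycles.
\end{abstract}

\section{Introduction}
Let $P\subseteq\RR^n$ be a polyhedron, that is, the solution set of a finite system of linear inequalities. A point of $P$ is a \emph{vertex} if it does not lie strictly between two distinct points of $P$. Equivalently, the constraints tight at that point, read as equations, have no other solution. The \emph{extreme directions} of $P$ are the extreme rays of the cone obtained by setting all right-hand sides to zero, each represented by one vector. We write $\cV(P)$ and $\cD(P)$ for these two sets. We call $P$ a \emph{$0/1$-polyhedron} if $\cV(P)\subseteq\{0,1\}^n$, and a \emph{polytope} if it is bounded.

\medskip

The \emph{vertex enumeration} problem asks for $\cV(P)$, given the inequalities. The answer may be exponentially long, so one looks for an \emph{output polynomial} algorithm, whose running time is polynomial in the input size and $|\cV(P)|$. Such algorithms are usually ruled out by proving it hard to recognize whether a given list of vertices is complete.

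\medskip

Output polynomial algorithms are known for simple polytopes \cite{AF92} and for network polyhedra \cite{P94}. Bussieck and L\"ubbecke \cite{BL98} gave one for all $0/1$-polytopes; see \cite{MM23} for a more recent method. For unbounded polyhedra, Khachiyan, Boros, Borys, Elbassioni and Gurvich \cite{KBBEG08} proved hardness by encoding satisfiability in the negative cycles of a weighted graph. Boros, Elbassioni, Gurvich and Tiwary \cite[Theorem 2]{BEGT08} extended this to $0/1$-polyhedra. Their argument, which is also the route of the journal version \cite{BEGT11}, is the only earlier proof known to us. It first identifies the vertices of a flow polyhedron with negative cycles. It then builds a graph with six arcs per literal occurrence and bounds the weights of cycles that jump between variable and clause gadgets. Finally it relates the remaining long cycles to truth assignments, referring to \cite{KBBEG08} for details.

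Here we prove the same hardness theorem directly from satisfiability. Our polyhedron has one coordinate per variable, one per clause, and one for scaling, and its vertices are read off from a single identity, equation (\ref{e-round}). Sections \ref{s-def}--\ref{s-hard} contain the whole proof. The hard instances differ from those of \cite{KBBEG08,BEGT08}, so we do not reprove the hardness of listing negative cycles. The description of the flow polyhedron \cite[Theorem 1]{BEGT08} is no longer needed, but it also has a short proof, which we give in Section \ref{s-flow}.

Several ideas are borrowed. The plan of having a few obvious vertices, and further ones only when a formula is satisfiable, comes from \cite{KBBEG08}. As in \cite{BEGT08}, we get $0/1$ vertices by cutting a cone with a hyperplane $h=1$, where $h$ equals $1$ on every $0/1$ generator on which it is positive. Cutting a cone with known generators is the basic step of the double description method \cite{MRTT53}. The decomposition of a vector into its level sets is familiar from the Lov\'asz extension \cite{L83} and from order polytopes \cite{S86}. Our contribution is the choice of the cone.

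\section{The polyhedron of satisfying assignments}\label{s-def}
Call a clause \emph{positive} if none of its literals is negated, and \emph{negative} if all of them are. Let $\phi=C_1\wedge\dots\wedge C_m$, with $m\ge1$, be a CNF in $n$ variables whose clauses are nonempty. We assume that $\phi$ is \emph{monotone}, meaning that each clause is positive or negative. We identify a clause with the set of indices of its variables, and a truth assignment with the set $S\subseteq[n]=\{1,\dots,n\}$ of indices of its true variables. Define
\[
Q(\phi)=\left\{(t,x,z)\in\RR\times\RR^n\times\RR^m~\left|~
\begin{array}{ll}
0\le x_i\le t & (i\in[n])\\[1mm]
z_j\ge x_i & (C_j\mbox{ positive},\ i\in C_j)\\[1mm]
z_j\ge t-x_i & (C_j\mbox{ negative},\ i\in C_j)\\[1mm]
h(t,x,z)=1 &
\end{array}\right.\right\},
\]
where
\[
h(t,x,z)=z_1+\dots+z_m-(m-1)t.
\]
The inequalities are homogeneous, so on their own they define a convex cone $K$. It lies in the non-negative orthant.

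Let $\chi(S)$ denote the characteristic vector of a set $S$, and $e_j$ the $j$th unit vector of $\RR^m$. Let $\sigma(S)\in\{0,1\}^m$ have $\sigma_j(S)=1$ exactly when $S$ satisfies $C_j$. The $0/1$-vectors
\[
a_j=(0,0,e_j)\quad(j\in[m]),\qquad b_S=(1,\chi(S),\sigma(S))\quad(S\subseteq[n])
\]
all lie in $K$. We call them \emph{generators}. They satisfy
\begin{equation}\label{e-h}
h(a_j)=1,\qquad h(b_S)=1-(\mbox{number of clauses violated by }S).
\end{equation}

\section{Characterization of the vertices of $Q(\phi)$}\label{s-vert}

\begin{theorem}\label{t-vert}
For every monotone CNF $\phi$ with $m\ge1$ nonempty clauses,
\begin{equation}\label{e-vert}
\cV(Q(\phi))=\{a_1,\dots,a_m\}\cup\{b_S:~S\mbox{ satisfies }\phi\}.
\end{equation}
\end{theorem}
\proof
Let $y=(t,x,z)$ be a vertex. For $\theta\in[0,t)$ consider the assignment $S(\theta)=\{i:~x_i>\theta\}$. It makes variable $i$ true exactly for $\theta\in[0,x_i)$. It satisfies a positive clause $C_j$ exactly for $\theta\in[0,\max_{i\in C_j}x_i)$, and a negative clause $C_j$ exactly for $\theta\in[\min_{i\in C_j}x_i,\,t)$. In both cases the clause inequalities say that the length $\ell_j$ of this interval is at most $z_j$. Comparing coordinates, we get
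\begin{equation}\label{e-round}
y=\int_0^t b_{S(\theta)}\,d\theta+\sum_{j=1}^m(z_j-\ell_j)\,a_j.
\end{equation}
The integrand is a step function, so (\ref{e-round}) writes $y$ as a finite non-negative combination of generators.

Since $h(y)=1$, some generator $r$ with a positive coefficient has $h(r)>0$. By (\ref{e-h}), $r$ belongs to the right-hand side of (\ref{e-vert}) and $h(r)=1$, so $r\in Q(\phi)$. For small $\epsilon>0$, the point $y'=(y-\epsilon r)/(1-\epsilon)$ is still a non-negative combination of generators, and $h(y')=1$. Hence $y'\in Q(\phi)$. As $y=\epsilon r+(1-\epsilon)y'$ is a vertex, $y=r$.

Conversely, each listed point lies in $Q(\phi)$ by (\ref{e-h}). The point $a_j$ is a vertex because $Q(\phi)$ lies in the non-negative orthant and has no other point supported on the coordinate $z_j$. If $S$ satisfies $\phi$, the inequalities tight at $b_S$ give $x=t\chi(S)$ and, through a true literal of each clause, $z_j=t$ for all $j$. The equation $h=1$ then gives $t=1$, so $b_S$ is a vertex.
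\qed

\section{Listing the vertices of a $0/1$-polyhedron is hard}\label{s-hard}
The decision problem of \cite{BEGT08} is as follows.
\begin{description}
\item[VE-$0/1$:] The input is a rational system $Ax\le b$, promised to define a $0/1$-polyhedron $P$, and a list $\cX$ of vertices of $P$. Is $\cX=\cV(P)$?
\end{description}

\begin{theorem}[\cite{BEGT08}]\label{t-hard}
VE-$0/1$ is NP-hard; precisely, it is coNP-complete under polynomial-time many-one reductions. Unless P$=$NP, no output polynomial algorithm lists the vertices of every $0/1$-polyhedron.
\end{theorem}
\proof
CNF satisfiability is NP-complete \cite{C71}, and we may assume that there is at least one clause and that no clause is empty. It is well known that the problem stays hard for monotone formulas \cite{G78}. To see this, take a new variable $u'$ for each variable $u$, replace every occurrence of $\neg u$ by $u'$, and then add the clause $\neg u\vee\neg u'$. A solution of the old formula extends by $u'=\neg u$. A solution of the new one also solves the old one, since $u'$ implies $\neg u$.

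Given a monotone $\phi$, we write down $Q(\phi)$ and $\cX=\{a_1,\dots,a_m\}$ in polynomial time. By Theorem \ref{t-vert}, this is a valid instance of VE-$0/1$, and $\cX=\cV(Q(\phi))$ if and only if $\phi$ is unsatisfiable. This proves hardness. The problem is in coNP because a missing vertex is a $0/1$-vector, which can be verified by checking feasibility and the rank of its tight constraints.

Finally, suppose an algorithm lists $\cV(P)$ within $p(L,|\cV(P)|)$ steps, where $p$ is a polynomial and $L$ is the input size. Run it on $Q(\phi)$ for $p(L,m)$ steps. It halts with output $\cX$ exactly when $\phi$ is unsatisfiable, so P$=$NP.
\qed

The theorem also holds for $0/1$-polyhedra in the standard form $\{x:~Ax=b,\ x\ge0\}$, which is how it is used in \cite{AADK13}. Indeed, every inequality of $Q(\phi)$ has slack $0$ or $1$ at every point of (\ref{e-vert}), so adding slack variables keeps all vertices $0/1$.

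Like the reduction in \cite{BEGT08}, ours does not settle the problem of listing vertices and extreme directions together. That problem is equivalent to vertex enumeration for polytopes, which to our knowledge is still open; see \cite{AIS26} for a recent discussion. The obstacle is that each assignment that fails to give a vertex gives an extreme direction.

\begin{proposition}
For $\phi$ as in Theorem \ref{t-vert}, with $n$ variables, we have $|\cV(Q(\phi))|+|\cD(Q(\phi))|\ge2^n$.
\end{proposition}
\proof
Suppose $S$ violates exactly $k\ge1$ clauses. Then $d=b_S+(k-1)a_1$ lies in $K$, and $h(d)=0$. The inequalities tight at $d$ give $x=t\chi(S)$ and $z_j=t\sigma_j(S)$ for $j\ge2$. The equation $h=0$ then determines $z_1$ from $t$. So $d$ spans an extreme ray of $K\cap\{h=0\}$, and different sets $S$ give different rays. The remaining assignments give distinct vertices by Theorem \ref{t-vert}.
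\qed

\section{Vertices and extreme directions of the negative cycles polyhedron}\label{s-flow}
This section is independent of the preceding three. Let $G=(V,E)$ be a directed graph with arc weights $w\in\RR^E$. Cycles are simple and directed, and are regarded as sets of arcs, so no cycle contains another. Put $w(C)=w^T\chi(C)$. Following \cite{BEGT08}, a pair of cycles $(C_1,C_2)$ is a \emph{2-cycle} if $w(C_1)<0<w(C_2)$ and $C_1\cup C_2$ contains no third cycle.

A \emph{circulation} is a non-negative vector in $\RR^E$ with equal inflow and outflow at every node. Each circulation is a non-negative combination of the vectors $\chi(C)$ of cycles in its support: a nonempty support contains a cycle, whose largest feasible multiple can be subtracted to shrink the support.

Let $P(G,w)$ be the set of circulations $y$ with $w^Ty=-1$. We scale its extreme directions to have coordinate sum $1$. They are then the vertices of the polytope $P'$ of circulations with $w^Ty=0$ and $\sum_e y_e=1$.

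\begin{theorem}[\cite{BEGT08}]\label{t-flow}
The vertices of $P(G,w)$ are the vectors $-\chi(C)/w(C)$ for the cycles $C$ with $w(C)<0$. Its extreme directions are the vectors $\chi(C)/|C|$ for the cycles $C$ with $w(C)=0$, and the vectors
\begin{equation}\label{e-dir}
\frac{w(C_2)\,\chi(C_1)-w(C_1)\,\chi(C_2)}{w(C_2)|C_1|-w(C_1)|C_2|}
\end{equation}
for the 2-cycles $(C_1,C_2)$.
\end{theorem}
\proof
As in \cite{BEGT08}, we perturb along cycles. The five claims and the rank counts used there can be replaced by one statement, the analogue for cycles of the usual test for basic feasible solutions.

\begin{claim}\label{c-ind}
Let $M$ be a matrix with one or two rows, and let $R$ be the set of circulations satisfying $My=c$. A point $y\in R$ is a vertex of $R$ if and only if the vectors $M\chi(C)$, indexed by the cycles $C$ in the support of $y$, are linearly independent.
\end{claim}
\proof
Suppose they are independent and $y$ is a proper convex combination of $y',y''\in R$. Both $y'$ and $y''$ are combinations of cycles in the support of $y$. Since $My'=My''$, their coefficients agree, so $y'=y''$.

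Suppose they are dependent. As $M$ has at most two rows, some combination $d=\sum_C\alpha_C\chi(C)$ of these cycles, with one, two or three nonzero coefficients, has $Md=0$. After changing sign if necessary, at least one coefficient is positive and at most one is negative. A cycle with a positive coefficient has an arc outside the cycle with a negative coefficient, if there is one. Hence $d\ne0$. For small $\epsilon>0$ we have $y\pm\epsilon d\in R$, so $y$ is not a vertex.
\qed

For $P(G,w)$ we have $M\chi(C)=w(C)$. By Claim \ref{c-ind}, its vertices are its points of the form $\lambda\chi(C)$. Here $\lambda>0$ and $\lambda w(C)=-1$, which proves the first assertion.

For $P'$ we have $M\chi(C)=(w(C),|C|)$, so the support of a vertex $y$ contains exactly one or two cycles. If it contains one, then $y=\chi(C)/|C|$ and $w(C)=0$. If it contains two, then $y=\lambda_1\chi(C_1)+\lambda_2\chi(C_2)$, and $\lambda_1,\lambda_2>0$ because neither cycle contains the other. By independence the two weights are not both zero, so $w^Ty=0$ forces opposite signs, say $w(C_1)<0<w(C_2)$. Thus $(C_1,C_2)$ is a 2-cycle, and solving the two equations for $\lambda_1,\lambda_2$ gives (\ref{e-dir}).

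Conversely, each listed direction lies in $P'$, and its support contains only the cycles named. Their images under $M$ are independent, since $|C|>0$ in the first case and the denominator of (\ref{e-dir}) is positive in the second. By Claim \ref{c-ind}, each is a vertex of $P'$.
\qed

\end{document}
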